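# The Number of Variables Needed for Fast Bound Escalation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glover's bound escalation method does two kinds of work. It creates new integer variables, and it improves the bounds on existing variables by rounding. We ask how many variables must be created if the rounding is to be nearly as fast as it would be with every integer variable available. All derived bounds are retained, and constraints may be combined with nonnegative multipliers. The question thus concerns the number of distinct left-hand sides in a Chvátal–Gomory proof.

For rational polyhedra of fixed dimension we determine the worst-case answer up to a constant factor. For every integer $k\ge0$, an inequality of Chvátal rank $r\ge1$ can be proved in $O(r^{1+2^{-k}})$ roundings of only $O(k+1)$ variables. The constants depend on the dimension alone. In every dimension from three on there are inequalities of arbitrarily large rank $r$ for which $N$ variables require $\Omega(r^{1+2^{-N}})$ roundings. Thus $\Theta(\log\log r)$ variables are needed in the worst case to keep pace with the full Chvátal closure. In the plane a bounded number suffices. The upper bounds assert that the variables exist, and we make no claim about the time needed to find them.

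## 1. Introduction

The bound escalation method, as presented by Glover [12], separates an all-integer pivot into two stages. The first changes variables until the tableau exhibits a *bounding form*. The second reads improved integer bounds from that form. A variable that has once been created may have its bound improved many times.

It is natural to ask how much of the work can be left to the second stage. The standard of comparison is the Chvátal rank, which counts the rounds needed when the bounds of *all* integer variables are rounded simultaneously. We show that in fixed dimension a very short list of variables does almost as well as this infinite list. A list of $O(\log(1/\epsilon))$ variables, for $0<\epsilon\le1/2$, proves an inequality of rank $r$ in $O(r^{1+\epsilon})$ roundings. A list of $O(\log\log r)$ variables removes the $\epsilon$. The length of the list does not otherwise depend on the number of constraints or on their coefficients. From dimension three on, neither order can be improved.

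Section 2 gives the notation. Section 3 relates the question to bounding forms and to earlier work. Section 4 describes the procedure at the center of the construction, and Section 5 contains the theorems and their proofs. Section 6 treats two examples and the limits of the results.

## 2. Notation and Description of the Problem

We write the integer program as

$$\text{maximize } cx\quad\text{subject to } x\in P,\ x\in\mathbb Z^n,$$

where $P\subseteq\mathbb R^n$ is a rational polyhedron, possibly unbounded, and $c$ is an integer vector. Our object is to prove a bound $cx\le\delta_0$. We lower upper bounds where Glover raises lower bounds, which is only a change of sign.

A *variable* is a linear form $\pi$ with integer coefficients. For a real form $u$ and a set $X$, let $h_X(u)=\sup_{x\in X}ux$. The *width* of $u$ on a nonempty compact set $X$ is $h_X(u)+h_X(-u)$.

A *step* on $\pi$ adjoins the inequality $\pi x\le b$, where $b$ is an integer and $\pi x<b+1$ throughout the current polyhedron. An *escalation* is a finite sequence of steps, and its *list* is the set of distinct variables used. It *proves* every inequality valid for its final polyhedron. It is a *refutation* if that polyhedron is empty. An escalation for $P$ is also an escalation for every polyhedron contained in $P$.

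A *round* on a list $W$ adjoins $\pi x\le\lfloor h_P(\pi)\rfloor$ simultaneously for all $\pi\in W$ with $h_P(\pi)$ finite. Whatever is proved by $T$ steps on $W$ is proved by $T$ rounds on $W$. The *rank* of an inequality is the least number of rounds that prove it when $W$ consists of all variables. Every inequality valid for $P\cap\mathbb Z^n$ has finite rank [5, 14].

A *projection* is a linear map $\Pi:\mathbb R^n\to\mathbb R^m$ that carries $\mathbb Z^n$ onto $\mathbb Z^m$. Every rational subspace is the kernel of a projection. An escalation for $\Pi P$ lifts to one for $P$ by composing its variables with $\Pi$.

Constants implied by $O(\cdot)$ depend only on $n$. We write $[t]$ for an integer nearest to $t$. Three classical facts will be used.

**(F)** *Flatness* (see [2]). On a nonempty compact convex subset of $\mathbb R^d$ without integer points, some nonzero variable has width at most a constant $\varphi(d)$.

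**(D)** *Dirichlet's theorem.* Given reals $\alpha_1,\dots,\alpha_m$ and an integer $M\ge1$, there are integers $p_i$ and $1\le q\le M^m$ with $|q\alpha_i-p_i|\le1/M$ for all $i$.

**(C)** *The Minkowski–Radon inequality.* If $y$ is the centroid of a nonempty compact convex set $K\subseteq\mathbb R^n$, taken in its affine hull, then $y-K\subseteq n(K-y)$. Hence $K-K\subseteq(n+1)(K-y)$.

## 3. An Outline of the Approach

**3.1. Steps and bounding forms.** Suppose the bounds $\pi_jx\le b_j$ have been derived and the resulting polyhedron is nonempty. Put $w_j=b_j-\pi_jx$ and $w_0=b-\pi x$. By linear programming duality, the step $\pi x\le b$ is available exactly when the original constraints imply an inequality

$$w_0+\sum_j d_jw_j\ge d_0,\qquad d_j\le0,\quad d_0>-1.$$

This is the single-constraint bounding form of [12, Section 3.2], where nonnegative combinations of tableau columns are expressly allowed. The bounds read from larger bounding forms are also obtained by steps, as is the nonnegativity of a variable created by row operations. Our lower bounds therefore apply to Glover's method.

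Our upper bounds use more freedom than that method has. We keep the entire list of variables, rather than $n$ of them, and we prescribe no pivot rule.

**3.2. Why several scales are needed.** A variable with small coefficients moves its bounding hyperplane a long way in one step, but it approximates the objective poorly and soon meets integer points. A variable with large coefficients approximates the objective well but moves slowly. We shall pass from the first kind to the second, improving the accuracy by a fixed *power* each time. This is the source of the double logarithm.

Two further facts complete the argument. A bound can be lowered by any amount, at a constant number of steps per unit, with a bounded list of auxiliary variables (Lemma 3). And for an inequality of rank $r$, the region to be removed can be reduced to size $O(r)$ by solving a bounded number of problems of lower dimension (Lemma 8).

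**3.3. Relation to earlier work.** Chvátal, Cook and Hartmann [6] convert rank $r$ into a proof with $O(n^r)$ steps for $n\ge2$, each of which may use a new variable. Cook, Coullard and Turán [8] combine flatness with the rotation of cuts from a face to refute polyhedra without integer points in $O(1)$ steps. Applied level by level, this closes a gap $S$ in $O(S+1)$ rounds; see [1] and [7, Lemma 3]. Bhardwaj and Narayanan [3] give a level-by-level algorithm for split cuts. These constructions choose their cuts afresh at each level. Lemmas 1–3 show that one bounded list serves all levels.

Bogart, Raymond and Thomas [4] also separate the production of normals from that of right-hand sides. Their small Chvátal rank counts the rounds of Hilbert basis computations needed to produce the facet normals of the integer hull. We know of no earlier trade-off between the number of normals and the number of roundings.

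Several of our tools are adapted from others. Replacing an objective by successive integer approximations is an idea of Frank and Tardos [11]. Successive approximations are used for rank bounds in the cube by Eisenbrand and Schulz [10] and by Del Pia [9]. Lemma 7 extends to subspaces the argument of [6, 7] that a long segment in a lattice direction is removed slowly. The proof of Theorem 2 follows the critical vector method of Rothvoss and Sanità [13].

## 4. The Construction

A *pair* $(P,R)$ consists of a polyhedron $P$, defined by inequalities with integer left sides and real right sides, and a nonempty set $R\subseteq P\cap\mathbb Z^n$. We require that every real form bounded above on $R$ be bounded above on $P$. A rational polyhedron and the set of all its integer points, if there are any, form a pair, since the recession cone has integer generators. If $(P,R)$ is a pair, so is $(\Pi P,\Pi R)$.

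A *push* adjoins to $P$ an inequality $\pi x\le\beta$ that holds on $R$, where $\pi$ is a variable and $\beta$ is real. Its *cost* is

$$1+\max\{0,\ h_P(\pi)-\beta\}.$$

The result is again a pair. A sequence of pushes for $(\Pi P,\Pi R)$ lifts to one for $(P,R)$ with the same costs. In the end each push will account for $O(1)$ variables, and its cost will measure the number of steps.

Let $c$ now be any real form with $cx\le\delta$ on $R$. Define the *cap* and its *depth* by

$$K=P\cap\{cx\ge\delta\},\qquad g=h_P(c)-\delta,$$

and let $w(u)$ be the width of $u$ on $K$. These symbols refer to the current polyhedron, so $g$ and $w(u)$ never increase. We stop as soon as $g\le0$.

Suppose that $n$ linearly independent variables $\pi_i$ have width at most $s$, where $s\ge1$. Given an integer $k\ge0$, put

$$\eta=\frac1{20n},\qquad H=\max\{(4n+4)^{2n},\ s^{2^{-k}}\},\qquad L=sH^2.$$

The procedure maintains $n$ entries $(\pi_i,\lambda_i)$, with the $\pi_i$ independent, $w(\pi_i)\le\lambda_i$ and $\eta\le\lambda_i\le s$. Initially every $\lambda_i$ equals $s$. One *cycle* runs as follows, with the pushes supplied by Lemmas 4 and 5.

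1. Order the entries so that $\lambda_1\le\dots\le\lambda_n$, and let $d$ be the number of entries with $\lambda_i=\eta$. Write $c=\sum c_i\pi_i$ and set
$$g_j=\sum_{i>j}|c_i|\lambda_i,\qquad \varepsilon_j=(\lambda_j/L)^{1/2}.$$

2. Apply Lemma 5 with $e=\sum_{i>d}c_i\pi_i$ to obtain $g\le20g_d$. If we have not stopped, then $g_d>0=g_n$. Let $\ell>d$ be the least index with $g_\ell\le\varepsilon_\ell\,g_{\ell-1}$.

3. For $j=d+1,\dots,\ell-1$ in turn, apply Lemma 4 with $\mu=\lambda_j/g_j$ and $\pi=\sum_{i\le j}[\mu c_i]\pi_i$.

4. Apply (D), with $M=\lfloor\varepsilon_\ell^{-1/n}\rfloor$, to the numbers $c_i/|c_\ell|$ for $i<\ell$. Put $\mu=q/|c_\ell|$ and $p_\ell=\mu c_\ell=\pm q$. Apply Lemma 4 with this $\mu$ and $\pi=\sum_{i\le\ell}p_i\pi_i$.

5. Replace $\pi_\ell$ by this $\pi$, and replace $\lambda_\ell$ by $\max\{\eta,\ \lambda_\ell\,\varepsilon_\ell^{1/(2n)}\}$. Begin the next cycle.

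Lemma 6 shows that the divisions are legitimate and that the entries keep their stated properties.

## 5. Lemmas, Theorems, and Proofs

**Theorem 1.** *For each $n$ there is a constant $C$ with the following property. Let $P\subseteq\mathbb R^n$ be a rational polyhedron, let $c$ be an integer vector, and let $cx\le\delta_0$ have rank at most $r$, where $r\ge1$ is an integer. Then for every integer $k\ge0$ this inequality is proved by an escalation with at most $C(k+1)$ variables and at most $Cr^{1+2^{-k}}$ steps.*

The proof rests on eight lemmas. The first three convert pushes into steps. The next three analyze the procedure of Section 4. The last two bring the problem to the form that the procedure requires.

**Lemma 1.** *Let $X$ be a polytope without integer points, and let $\Pi:\mathbb R^n\to\mathbb R^m$ be a projection with $m<n$. There is a set $\Sigma$ of $O(1)$ variables such that $(\Pi,\sigma)$ is a projection for every $\sigma\in\Sigma$, and every nonempty section $X_t=X\cap\Pi^{-1}(t)$, $t\in\mathbb Z^m$, has width $O(1)$ in some $\sigma\in\Sigma$.*

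*Proof of Lemma 1.* Let $V=\ker\Pi$ and $d=n-m$. Divide the finitely many $t$ with $X_t\ne\emptyset$ into their residue classes modulo $d$. There are at most $d^m$ classes, and we find one $\sigma$ for each.

Let $D\subseteq V$ be the union of the sets $X_t-X_t$ over one class. Among the bases of the span of $D$ that consist of vectors of $D$, choose one of largest absolute determinant. Append zero vectors to obtain $v_1,\dots,v_d$. By Cramer's rule, every $v\in D$ is a combination of the $v_i$ with coefficients in $[-1,1]$.

Choose $t_i$ in the class with $v_i\in X_{t_i}-X_{t_i}$. The average $\bar t=(t_1+\dots+t_d)/d$ is an integer vector, and

$$X_{\bar t}\supseteq(X_{t_1}+\dots+X_{t_d})/d.$$

The section $X_{\bar t}$ lies in an integer translate of $V$ and has no integer points. By (F), some form mapping $V\cap\mathbb Z^n$ onto $\mathbb Z$ has width at most $\varphi(d)$ on it. Extend this form to a variable $\sigma$. Then $(\Pi,\sigma)$ is a projection. Widths add under Minkowski sums, so $\sum|\sigma v_i|\le d\varphi(d)$. Therefore $|\sigma v|\le d\varphi(d)$ for all $v\in D$. ∎

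**Lemma 2.** *Let $\sigma$ be a variable. Let finitely many polyhedra $Q$ be given, each with an integer $j_Q$ such that $\sigma x\le j_Q$ on $Q$. Suppose each face $Q\cap\{\sigma x=j_Q\}$ has a refutation of at most $T$ steps on a common list $W$. Then there is a common list of at most $T|W|+1$ variables on which $\sigma x\le j_Q-1$ is proved for each $Q$ in at most $T+1$ steps.*

*Proof of Lemma 2.* Suppose $\pi x\le b$ is a step for the nonempty face $F=Q\cap\{\sigma x=j_Q\}$. We claim that for all large integers $M$,

$$\pi x+M(\sigma x-j_Q)<b+1\quad\text{on }Q.$$

It suffices to check finitely many generating points and rays of $Q$. Points in $F$ satisfy the inequality for every $M$, and the other points do so for large $M$. A ray $v$ has $\sigma v\le0$. If $\sigma v=0$, it is a recession direction of $F$, so $\pi v\le0$. Otherwise $(\pi+M\sigma)v\le0$ for large $M$.

Thus $(\pi+M\sigma)x\le b+Mj_Q$ is a step for $Q$, and it has the same effect on $F$ as the given step. Choose $M_1$ large enough for the first steps of all the refutations, and perform those steps. Then choose $M_2$ large enough for all the second steps, and so on. When a face has become empty, $\sigma x\le j_Q-1$ is a step. The list consists of $\sigma$ and the variables $\pi+M_i\sigma$ with $\pi\in W$ and $i\le T$. ∎

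**Lemma 3.** *Let $P$ be a rational polyhedron.*

*(a) If $P$ has no integer points, it has a refutation of $O(1)$ steps.*

*(b) Suppose $P$ has integer points, $\pi$ is a variable, $\pi x\le\beta$ on $P\cap\mathbb Z^n$, and $\pi x\le\beta+S$ on $P$, where $S\ge0$. Then $\pi x\le\beta$ is proved in $O(S+1)$ steps on $O(1)$ variables.*

Part (a) is the theorem of [8]; it is obtained on the way to (b).

*Proof of Lemma 3.* We first prove the following by downward induction on $m$.

(∗) If $X$ is a polytope without integer points and $\Pi:\mathbb R^n\to\mathbb R^m$ is a projection, then all sections $X_t$, $t\in\mathbb Z^m$, have refutations of $O(1)$ steps on one list of $O(1)$ variables.

For $m=n$ the sections are empty. For $m<n$, take $\Sigma$ from Lemma 1. For each $\sigma\in\Sigma$, apply the induction hypothesis to $(\Pi,\sigma)$. Then apply Lemma 2 to the finitely many polytopes $X_t\cap\{\sigma x\le j\}$, $j\in\mathbb Z$, that meet $\sigma x=j$. Unite the resulting lists with $\Sigma$.

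To refute $X_t$, choose $\sigma\in\Sigma$ of width $O(1)$ on it and round down the maximum of $\sigma$. Then lower this bound one unit at a time. After $O(1)$ units nothing remains. This proves (∗).

Next let $X$ be an unbounded rational polyhedron without integer points. Take a nonzero integer recession direction $v$ and a projection $\Pi$ with kernel $\mathbb Rv$. Then $\Pi X$ has no integer points, since a half-line of $X$ lying over an integer point would contain an integer point. Part (a) follows by projecting until $P$ is bounded and using (∗) with $m=0$.

In (b) the case $\pi=0$ is trivial. Dividing $\pi$ and $\beta$ by the greatest common divisor of the coefficients of $\pi$, and rounding $\beta$ down, increases $S$ by at most one. So assume that $\pi$ is primitive and $\beta$ is an integer. The polyhedron $X=P\cap\{\pi x\ge\beta+1\}$ has no integer points.

If $X$ is unbounded, take $v$ and $\Pi$ as above. Since $\pi$ is bounded on $X$, we have $\pi v=0$. The hypotheses of (b) therefore pass to $\Pi P$, and we use induction on $n$.

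If $X$ is bounded, apply (∗) with $\Pi=\pi$. Then apply Lemma 2 to the polyhedra $P\cap\{\pi x\le j\}$ for integers $\beta<j\le\beta+S$. After one initial rounding, each unit decrease in the bound on $\pi$ takes $O(1)$ steps on the common list. ∎

In Lemmas 4 and 5 we use the notation of Section 4, and assume that $K$ is bounded and $g>0$.

**Lemma 4.** *Let $\pi$ be a variable, let $\mu>0$, and put $\omega=w(\pi-\mu c)$. After at most one push, of cost at most $1+\mu g$, either the cap is empty or its new depth and width satisfy*

$$g\le\omega/\mu,\qquad w(\pi)\le2\omega.$$

*Proof of Lemma 4.* If $\mu g\le\omega$, no push is needed, since $w(c)\le g$. Assume $\omega<\mu g$. Put $e=\pi-\mu c$ and $\beta=\mu\delta+h_K(e)$, and let $f\in K$ maximize $c$.

Let $x\in P$ satisfy $cx\le\delta$, and let $x'$ be the point of the segment $[f,x]$ with $cx'=\delta$. Then $x'\in K$, and $\pi(x'-f)\le-\mu g+\omega<0$. So $\pi$ decreases along the segment, and $\pi x\le\pi x'\le\beta$. In particular $\pi x\le\beta$ on $R$. On $K$ we have $\pi x\le\beta+\mu g$. Hence $\pi x\le\beta$ is a push of the stated cost.

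Every point $x$ of the new cap satisfies

$$\beta-\omega\le\mu\delta+ex\le\mu cx+ex=\pi x\le\beta.$$

Both conclusions follow. ∎

**Lemma 5.** *Let the variables $\pi_1,\dots,\pi_d$, $d\le n$, have width at most $\eta$. Let $c=\bar c+e$, where $\bar c$ is a real combination of these variables, and put $\omega=w(e)$. Then at most $2^n$ pushes, each of cost less than $4$, achieve $g\le20\omega$.*

*Proof of Lemma 5.* Assume $g>20\omega$, and scale $c,\bar c,e,\delta$ so that $g=1$. Round each coefficient of $\bar c$ up or down in all possible ways. This gives at most $2^n$ integer combinations $\pi$ of the $\pi_i$, and $\bar c$ is a convex combination of them. Each satisfies $w(\pi-c)\le d\eta+\omega\le1/10$.

Let $f\in K$ maximize $c$, and put $t(x)=cf-cx$ for $x\in P$. The point $f+(x-f)/\max\{1,t(x)\}$ lies in $K$. Hence for every form $u$,

$$|u(x-f)|\le\max\{1,t(x)\}\,w(u).\tag{1}$$

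In particular,

$$|\pi x-\pi f+t(x)|\le\max\{1,t(x)\}/10,\tag{2}$$

and so $h_P(\pi)\le\pi f+0.1$.

Suppose first that $t\ge2$ throughout $R$. By (2), $\pi x\le\pi f-1.8$ is a push of cost at most $2.9$. It empties $K$, on which $\pi x\ge\pi f-1.1$.

Otherwise choose $z\in R$ with $t(z)<2$. Then $\pi z>\pi f-2.2$. Consider any $z'\in R$. If $t(z')\ge3$, then (2) gives $\pi z'\le\pi f-2.7<\pi z$. If $t(z')<3$, then (1) gives $|\pi_i(z'-z)|\le5\eta<1$ for each $i$. These numbers are integers, so they vanish and $\pi z'=\pi z$.

Thus $\pi x\le\pi z$ is a push of cost less than $3.3$. Make it for every one of the roundings $\pi$. Their convex combination gives $\bar cx\le\bar cz$. By (1), every $x$ in the new cap then satisfies

$$cx\le cz+e(x-z)\le\delta+3\omega.\qquad∎$$

**Lemma 6.** *The procedure of Section 4 achieves $cx\le\delta$ with $O(k+1)$ pushes of total cost $O(s^{1+2^{-k}})$.*

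*Proof of Lemma 6.* Consider one cycle. We have $\varepsilon_j\le1/H$ and $\lambda_j/\varepsilon_j=L\varepsilon_j\ge H\sqrt\eta\ge1$. Instruction 2 has cost $O(1)$.

For $d<j<\ell$, the choice of $\ell$ gives $g_j>\varepsilon_jg_{j-1}>0$. In instruction 3,

$$w(\pi-\mu c)\le\tfrac12\sum_{i\le j}\lambda_i+\mu g_j\le(n+1)\lambda_j,$$

so Lemma 4 leaves $g\le(n+1)g_j$. Before this push we had $g=O(g_{j-1})$. Its cost is therefore

$$O(1+\lambda_jg_{j-1}/g_j)=O(\lambda_j/\varepsilon_j)=O(L\varepsilon_\ell).$$

On reaching instruction 4 we have $g=O(g_{\ell-1})$ and $g_{\ell-1}>0$. Write $\lambda=\lambda_\ell$ and $\varepsilon=\varepsilon_\ell$. Since $g_{\ell-1}=|c_\ell|\lambda+g_\ell$ and $g_\ell\le\varepsilon g_{\ell-1}\le g_{\ell-1}/2$, we obtain

$$c_\ell\ne0,\qquad g_{\ell-1}\le2|c_\ell|\lambda,\qquad g_\ell\le2\varepsilon|c_\ell|\lambda.$$

Also $q\le M^{n-1}\le1/(M\varepsilon)$. The push thus costs $O(1+q\lambda)=O(L\varepsilon)$, and

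$$w(\pi-\mu c)\le(n-1)\lambda/M+\mu g_\ell\le(n+1)\lambda/M.$$

Now $M\ge\varepsilon^{-1/n}/2$ and $\varepsilon\le(4n+4)^{-2n}$. By Lemma 4, after the push

$$w(\pi)\le(4n+4)\varepsilon^{1/n}\lambda\le\varepsilon^{1/(2n)}\lambda.$$

Since $p_\ell\ne0$, the replacement in instruction 5 preserves independence. The entries therefore keep their properties, and the cycle uses $O(1)$ pushes of total cost $O(L\varepsilon_\ell)$.

Follow one entry through its replacements, and put $\gamma=1+1/(4n)$. Its value of $\varepsilon$ starts at $1/H$ and is raised to the power $\gamma$ at each replacement, until its $\lambda$ reaches $\eta$. After $i$ replacements,

$$\lambda=\max\{\eta,\ sH^{2-2\gamma^i}\}.$$

Since $s\le H^{2^k}$ and $1/\eta\le H$, this equals $\eta$ once $2\gamma^i\ge2^k+3$. An entry with $\lambda=\eta$ is never replaced again, and if all entries have this value we stop in instruction 2. There are thus $O(k+1)$ cycles. Their total cost is

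$$O\Big(L\sum_{i\ge0}H^{-\gamma^i}\Big)=O(L/H)=O(sH)=O(s^{1+2^{-k}}).\qquad∎$$

Rank need not behave well under projection, so we work with a substitute. Given $R$ and a closed convex set $X\supseteq R$, define the *erosion*

$$E(X)=\{x\in X:\ \pi x\le\max\{h_R(\pi),\,h_X(\pi)-1\}\text{ for all variables }\pi\}.$$

This set is closed and convex and contains $R$, and $E$ is monotone in $X$. The erosion of a projection $\Pi P$ is taken relative to $\Pi R$.

Fix an integer $r\ge1$ and a rational subspace $V$. Call $y\in X$ *deep in $X$* if, for every variable $\pi$ that does not vanish on $V$, there is $v\in V$ with $y+v\in X$ and $\pi v\ge2r$.

**Lemma 7.** *Let $(P,R)$ be a pair and $\Pi$ a projection with kernel $V$. If $y$ is deep in $P$ and $\Pi y\in E^{2r}(\Pi P)$, then $y\in E^r(P)$.*

*Proof of Lemma 7.* For $0\le j\le r$ put

$$A_j=P\cap\Pi^{-1}\big(E^{2j}(\Pi P)\big),\qquad \theta_j=1-\frac j{2r},\qquad B_j=y+\theta_j(A_j-y).$$

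The sets $A_j$ and $B_j$ are convex, contain $y$, and decrease with $j$. Moreover $B_0=P$, $B_j\subseteq A_j$ and $\Pi A_j=E^{2j}(\Pi P)$. It suffices to show, for every variable $\pi$ and every $j<r$, that

$$h_{B_{j+1}}(\pi)\le\max\{h_R(\pi),\ h_{B_j}(\pi)-1\}.\tag{3}$$

For then $B_j\subseteq E^j(P)$ by induction.

Put $a_j=h_{A_j}(\pi)-\pi y$, so that $h_{B_j}(\pi)=\pi y+\theta_ja_j$ and $0\le a_{j+1}\le a_j$. We may assume that $a_j$ is finite.

If $\pi$ does not vanish on $V$, then $a_j\ge2r$, because $A_j$ contains $P\cap(y+V)$. Hence

$$\theta_{j+1}a_{j+1}\le\theta_ja_j-a_j/(2r)\le\theta_ja_j-1.$$

If $\pi$ vanishes on $V$, it is a variable of the projected problem. Two erosions of that problem give either $h_{A_{j+1}}(\pi)\le h_R(\pi)$ or $a_{j+1}\le a_j-2$. The first alternative gives (3) directly. The second gives (3) because $\theta_j\ge1/2$. ∎

**Lemma 8.** *Let $(P,R)$ be a pair and $c$ a real form, and suppose $cx<\delta$ on $E^r(P)$. For every integer $k\ge0$, the inequality $cx\le\delta$ is achieved by $O(k+1)$ pushes of total cost $O(r^{1+2^{-k}})$.*

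*Proof of Lemma 8.* We use induction on $n$, the case $n=0$ being trivial. The form $c$ is bounded above on $R$, and hence on $P$. The hypothesis persists when pushes are made, and we may assume throughout that the cap $K$ is nonempty.

*Suppose $K$ is unbounded.* Its recession cone is the face of the recession cone of $P$ on which $c$ vanishes. It therefore contains an integer vector $v\ne0$ with $cv=0$. Let $V=\mathbb Rv$, let $\Pi$ have kernel $V$, and write $c=\bar c\,\Pi$.

For $x\in K$, the point $x+2rv$ lies in $K$ and is deep in $P$. It does not lie in $E^r(P)$, so Lemma 7 gives $\Pi x\notin E^{2r}(\Pi P)$. Hence $\bar c<\delta$ on $E^{2r}(\Pi P)$. We apply the induction hypothesis with $2r$ in place of $r$, and lift the pushes.

*Suppose $K$ is bounded.* We construct independent variables $\pi_1,\dots,\pi_n$ of width $O(r)$, making pushes as we go. Assume that $\pi_1,\dots,\pi_m$ have been found, where $0\le m<n$. Let $V$ be their common kernel and let $\Pi:\mathbb R^n\to\mathbb R^m$ be a projection with kernel $V$.

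Let $Y$ be the set of points deep in $K$. For each $\pi$, the condition in the definition describes a linear image of a compact convex set of pairs $(y,v)$. So $Y$ is compact and convex. By Lemma 7, $\Pi Y$ is disjoint from the closed convex set $E^{2r}(\Pi P)$. When $m=0$ this means that $Y$ is empty.

If $Y$ is nonempty, strict separation gives a real form $\bar c$ and a number $\bar\delta$ with

$$\bar c<\bar\delta\ \text{ on }E^{2r}(\Pi P),\qquad \bar c>\bar\delta\ \text{ on }\Pi Y.$$

By induction we achieve $\bar c\le\bar\delta$ in dimension $m$, and we lift the pushes. This removes $Y$. The new cap, again called $K$, has no deep point, since such a point would have been deep in the old cap.

In particular the centroid $y$ of $K$ is not deep. So there is a variable $\pi$, not vanishing on $V$, such that $\pi v<2r$ whenever $v\in V$ and $y+v\in K$. By (C),

$$\max\{\pi v:\ v\in K-K,\ \pi_1v=\dots=\pi_mv=0\}\le2r(n+1).$$

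By linear programming duality there are reals $\alpha_i$ with $w(\pi+\sum\alpha_i\pi_i)\le2r(n+1)$. Put

$$\pi_{m+1}=\pi+\sum_{i\le m}[\alpha_i]\pi_i.$$

Its width is at most $2r(n+1)+\frac12\sum_{i\le m}w(\pi_i)=O(r)$. It does not vanish on $V$, so it is independent of its predecessors.

After at most $n$ uses of the induction hypothesis we have all $n$ variables. Lemma 6, with $s=O(r)$, completes the proof. ∎

*Proof of Theorem 1.* If $P$ has no integer points, use Lemma 3(a). Otherwise let $R=P\cap\mathbb Z^n$. For $X\supseteq R$ and a variable $\pi$ bounded above on $X$,

$$\max\{h_R(\pi),\ h_X(\pi)-1\}\le\lfloor h_X(\pi)\rfloor.$$

By induction, $E^r(P)$ is contained in the result of $r$ rounds on all variables. Hence $cx\le\delta_0$ on $E^r(P)$. Choose $\delta$ with $\delta_0<\delta<\lfloor\delta_0\rfloor+1$, and take the pushes of Lemma 8.

Replace these pushes one after another by the escalations of Lemma 3(b). At each stage the polyhedron obtained by steps is rational, has $R$ as its set of integer points, and is contained in the polyhedron obtained by pushes. A push of cost $S$ is therefore replaced by $O(S)$ steps on $O(1)$ variables. This proves $cx\le\delta$ within the stated bounds. One last step gives $cx\le\lfloor\delta_0\rfloor$. ∎

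**Remark 1.** For $r\ge4$, the choice $k=\lceil\log_2\log_2r\rceil$ gives $O(\log\log r)$ variables and $O(r)$ steps. Once the list is known no further choices are needed, since repeated rounds on the list do at least as well as the steps.

The next theorem shows that the number of variables has the right order, even if whole rounds are counted in place of steps.

**Theorem 2.** *Let $n\ge3$. For infinitely many integers $s$ there are a rational polytope in $\mathbb R^n$ and an inequality with integer coefficients, of rank between $s$ and $O(s)$, with the following property. If $T$ rounds on a list of $N$ variables prove the inequality, then*

$$T>\tfrac1{12}\,s^{1+2^{-N}}.$$

*Proof of Theorem 2.* It suffices to treat $n=3$, since further coordinates may be fixed at zero. Take any of the infinitely many pairs of positive integers with $p^2-2s^2=\pm1$. Put $v=(p,s)$ and $u=(-s,p)$. These vectors are orthogonal, and their common Euclidean length lies between $\sqrt2s$ and $2s$. Let

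$$P=\operatorname{conv}\{(\pm v,0),\ (\pm v,1),\ (u,\tfrac12)\},\qquad c=(u,0).$$

Every integer point of $P$ has $x_3\in\{0,1\}$, and therefore satisfies $cx=0$. Our inequality is $cx\le0$. The coordinate variables have width $O(s)$ on $P$, so Lemmas 6 and 3(b), with $k$ large, show that its rank is $O(s)$.

We need one estimate. Let $a\in\mathbb Z^2$ with $0<|a|\le s/2$. Since $|a_2^2-2a_1^2|\ge1$, we have $|a_2+a_1\sqrt2|\ge1/(\sqrt3|a|)$. Also $|p-s\sqrt2|\le1/(2s)$. Hence

$$|a\cdot v|\ge\frac s{\sqrt3\,|a|}-\frac{|a|}{2s}\ge\frac s{3|a|}.\tag{4}$$

Consider the points $y(t)=(tu,\frac12)$ for $0\le t\le1$. Those with $t>0$ violate the inequality. The point $y(0)$ is the average of the four integer vertices and is never removed.

Suppose that rounding the bound of $\pi=(a,b)$, with $a\in\mathbb Z^2$, removes $y(t)$ from the current polytope. The new bound holds at the integer vertices, so it is at least $|a\cdot v|+b/2$. Thus

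$$t\,(a\cdot u)>|a\cdot v|.\tag{5}$$

In particular $a\ne0$ and $a\cdot u>|a\cdot v|$. Since $(a\cdot u)^2+(a\cdot v)^2=|a|^2|v|^2$, it follows that $a\cdot u\ge|a|s$. The new bound also exceeds $\pi y(t)-1$. It therefore retains

$$y\big(\max\{0,\ t-1/(|a|s)\}\big).\tag{6}$$

Since $|a|\ge1$, the rank is at least $s$, and $T\ge s$.

Now fix $\rho$ with $1\le\rho\le s/2$, and put $\tau=1/(6\rho^2)$. A variable that removes a point $y(t)$ with $t\le\tau$ must have $|a|\ge\rho$. For if $|a|<\rho$, then (4) and (5) give $s/(3|a|)<2s\tau|a|$, that is, $|a|>\rho$.

The list must therefore contain a variable with $|a|\ge\rho$. Let $\alpha$ be the least such value of $|a|$. Starting from $y(\tau)$ and applying (6) in each round, we find $T\ge\tau\alpha s$. With $\Lambda=12T/s\ge12$, this gives

$$\rho\le\alpha<\Lambda\rho^2.$$

Put $\rho_j=\Lambda^{2^j-1}$, so that $\rho_0=1$ and $\rho_{j+1}=\Lambda\rho_j^2$. If $\rho_N\le s/2$, then the list has a variable with $|a|$ in each of the $N+1$ disjoint intervals $[\rho_j,\rho_{j+1})$, $0\le j\le N$. This is impossible. Hence $\rho_N>s/2$, and $\Lambda^{2^N}=\Lambda\rho_N>s$. ∎

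**Remark 2.** Let $r$ be the rank of this inequality. Theorem 2 shows that $O(r)$ rounds require at least $\log_2\log_2r-O(1)$ variables. It also shows that no fixed number of variables attains an exponent arbitrarily close to one.

**Theorem 3.** *Under the hypotheses of Theorem 1 with $n\le2$, the inequality is proved by an escalation with $O(1)$ variables and $O(r)$ steps.*

*Proof of Theorem 3.* We follow the proof of Theorem 1. In dimension one the procedure of Section 4 can be replaced by the single push $(c/|c|)x\le\delta/|c|$, of cost at most $1+s$. It remains to examine the one use of the procedure in dimension two.

There $R$ consists of all integer points of $P$, and $cx<\delta$ on $R$. So the cap has no integer points. By (F) we may start with $\lambda_1=O(1)$ and $\lambda_2=s=O(r)$. Take $H=12^4$. As in Lemma 6, each cycle costs $O(s)$, and it either divides one $\lambda_i$ by at least $12$ or reduces it to $\eta$. The smaller of the two values is always $O(1)$, so only $O(1)$ cycles can precede the first with $\ell=2$.

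In that cycle $\pi-\mu c$ is a multiple of $\pi_1$ with coefficient of absolute value at most one. Lemma 4 gives $w(\pi)\le2\lambda_1$, so the new $\lambda_2$ may be taken to be at most $2\lambda_1$. Both values are now $O(1)$, and $O(1)$ further cycles finish the procedure. In all we use $O(1)$ pushes of total cost $O(r)$, and Lemma 3(b) converts them into steps. ∎

## 6. Example Problems and Comments

The first example shows a fixed list being used many times. The second shows that the constant in Theorem 1 must grow exponentially with the dimension.

**Example problem 1.** Maximize $x_2$ over the familiar triangle with vertices $(0,0)$, $(1,0)$ and $(\frac12,s)$, where $s$ is a positive integer. The inequality $x_2\le0$ has rank at least $s$ [14, Section 23.3].

Suppose $x_2\le j$ is known, with $j\ge1$. Then $x_1+x_2<j+1$, so one step gives $x_1+x_2\le j$. No remaining point has $x_2=j$, so a second step gives $x_2\le j-1$. Two variables thus solve the problem in $2s$ steps.

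**Example problem 2.** Let $n\ge3$, and assign distinct integers $j(t)$ to the vectors $t\in\{0,1\}^{n-2}$. Let $P$ be the convex hull of the segments

$$S_t=\{(\tfrac12-j(t)\lambda,\ \lambda,\ t):\ 0\le\lambda\le s\}.$$

Each $S_t$ is the face of $P$ lying over $t$, and it has no integer points. So $P$ has none. By Lemma 3(a), the inequality $0\le-1$ has rank $O(1)$, whatever the value of $s$.

Consider a step on a variable whose first two coefficients are $a=(a_1,a_2)$. If $a=0$, the variable is an integer constant on $S_t$, and the step removes nothing from $S_t$. If $a_2\ne j(t)a_1$, the step shortens the surviving interval of $\lambda$ by at most one.

A refutation with fewer than $s$ steps must therefore use, for every $t$, a variable whose $a$ is a nonzero multiple of $(1,j(t))$. With fewer than $2^{n-2}$ variables, the number of steps cannot be bounded in terms of rank and dimension at all. For $n\ge5$, in particular, no such bound holds for the $n$ variables of a single tableau.

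Two questions remain open. First, the proof of Lemma 8 separates two convex sets without computing them, and Lemma 2 does not control the size of its multipliers. We do not know whether a list with the properties of Theorem 1 can be found in polynomial time in fixed dimension. Second, our escalations return to the same variables repeatedly. If only $n$ variables forming a lattice basis may be rounded between successive first stages, as in Glover's tableau, the number of changes of basis is a different quantity from the number of variables, and its order remains to be determined.
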